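# Estimating the error of partial least squares in non-linear single-index models

Claude

*Autonomous unpublished manuscript*

**Summary.** With many collinear predictors, partial least squares (PLS) may miss part of a single index, and under a linear link the missed part can be indistinguishable from noise. We show that non-linearity removes this ambiguity. Let the predictors be normal, with any dimension and any unknown covariance, and let the errors be additive and independent of them. Let $1-v>0$ be the squared correlation between the true index and an index fitted on separate data. The joint law of the response and the fitted index determines $v$ whenever the link is not affine. Suppose further that the link has $s\ge2$ bounded derivatives and lies at a fixed distance from the affine functions, that the errors have bounded fourth moment, and that $v$ is bounded away from 1. Then $v$ and the error variance can be estimated from $n$ observations at the rate $n^{-1/2}+(v/\log n)^s$, and $v$ has honest confidence intervals of that length. In the worst case over the dimension, this rate is minimax for $n^{-1/2}\le v\le n^{-\gamma}$, for any fixed $\gamma>0$, and within a power of $\log n$ of minimax up to $v=1/2$. For affine links the worst-case error is at least of order $v$.

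*Keywords*: Collinearity; Errors in variables; Loss estimation; Partial least squares; Single-index models

## 1. Introduction

Naik and Tsai (2000) proved that, for a fixed number of normal predictors, partial least squares (PLS) with the right number of factors recovers the direction of a single index without knowledge of the link. They then used a plot of the response against the fitted index to display the link. When the predictors are numerous, PLS is consistent in some designs (Cook and Forzani, 2019) and inconsistent in others (Chun and Keleş, 2010). Its user therefore needs to know how much of the index has been found. Cross-validation does not say, because the prediction error mixes the missed signal with the noise.

Existing answers restrict the design or assume the noise level. For single-index and generalized linear models, Bellec (2022), Sawaya *et al.* (2024) and Chen *et al.* (2024) estimated the necessary quantities when the dimension $p$ is at most proportional to the sample size $n$. Kong and Valiant (2018) estimated explained variance with $n=o(p)$ for isotropic or well-conditioned predictors. In linear regression with unknown covariance and $p\ge n^{1+c}$, the explained variance cannot be estimated consistently (Verzelen and Gassiat, 2018). Even under sparsity, assessing the loss of an estimator depends on knowledge of the noise level and the design (Nickl and van de Geer, 2013; Cai and Guo, 2018).

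In this paper we show that the obstruction is peculiar to the linear link. For normal predictors and independent additive errors, the plot used by Naik and Tsai (2000) identifies the loss of PLS under every non-affine link, provided that the fitted and true indices are correlated. For smooth links we estimate the loss and the error variance, at a rate that involves neither $p$ nor the covariance, and we give lower bounds for all procedures that use the full data.

The closest earlier idea comes from measurement error models, where linear normal regressions are not identified (Reiersøl, 1950) but non-linear ones generally are (Wang, 2004; Schennach and Hu, 2013). Wang treated parametric links. Schennach and Hu allowed non-normal variables, but required a differentiable link with finitely many stationary points. Our identification result is for the normal case and needs no regularity. The main contributions are the rates, the confidence intervals and the lower bounds for a nonparametric link, which to our knowledge are new.

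Section 2 sets out the model and proves the identification and estimation results. Section 3 studies three designs, the first of which gives the lower bounds. Section 4 concludes.

## 2. Model structure, identification and estimation

### 2.1. Single-index model

We observe independent copies of $(x,y)$, where

$$y=g(U)+\epsilon,\qquad U=\beta'(x-\mu),\qquad x\sim N_p(\mu,\Sigma). \tag{1}$$

The error $\epsilon$ is independent of $x$, with law $F$ and characteristic function $\psi$. The location and scale of the index are absorbed into the measurable link $g$, so that $\beta'\Sigma\beta=1$. All parameters are unknown, and neither $p$ nor $\Sigma$ is restricted. When the moments exist, Brillinger's (1983) identity gives

$$\operatorname{cov}(x,y)=k\Sigma\beta,\qquad k=E\{Ug(U)\}. \tag{2}$$

We write $Z$ for a standard normal variable independent of everything else, and $\phi$ for its density.

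### 2.2. Partial least squares and its loss

Let $S_{xx}$ and $s_{xy}$ be the covariances in a training sample. The PLS estimator with $q$ factors is (Helland, 1990)

$$b=\hat R(\hat R'S_{xx}\hat R)^{-1}\hat R's_{xy},\qquad \hat R=(s_{xy},S_{xx}s_{xy},\ldots,S_{xx}^{q-1}s_{xy}).$$

We condition on the training sample, so the results of this section hold for any direction $b$ with $b'\Sigma b>0$. This includes the sliced inverse regression estimator of Duan and Li (1991). Put

$$W=\frac{b'(x-\mu)}{(b'\Sigma b)^{1/2}},\qquad r=\operatorname{corr}(W,U),\qquad v=1-r^2 .$$

The *loss* $v$ is the mean-squared error of the fitted index after the best rescaling. By changing the sign of $\beta$ and reflecting $g$ we may take $r\ge0$. Equation (2) gives $\operatorname{cov}(W,y)=kr$, so validation can rank directions but does not separate $r$ from $k$.

Since $U=rW+v^{1/2}Z$, the law $P_\theta$ of $(W,y)$ depends only on $\theta=(r,g,F)$. Define

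$$T_\rho f(w)=Ef\{\rho w+(1-\rho^2)^{1/2}Z\}\qquad(0\le\rho\le1),$$

so that $E\{f(U)\mid W\}=T_rf(W)$. The operator $T_\rho$ multiplies the $j$th Hermite coefficient by $\rho^j$. Hence $T_\rho T_{\rho'}=T_{\rho\rho'}$, and $T_\rho$ is injective on $L^2(\phi)$ for $\rho>0$.

For intuition, if $v$ is small and $g$ is smooth then $\operatorname{var}(y\mid W=w)\approx\operatorname{var}(\epsilon)+vg'(w)^2$. The missed signal widens the plot where the link is steep, whereas noise widens it equally everywhere.

### 2.3. Identification

The following lemma uses Hadamard's theorem in the manner of Cramér (1936).

*Lemma 1.* A measurable function $g$ is almost everywhere affine if, for some $t_0>0$, either of the following holds.

(a) For each $t\in(0,t_0)$ there are constants $C_t$ and real $\omega_t$ with $e^{itg(u)}=C_te^{i\omega_tu}$ almost everywhere.

(b) For some $\rho\in(0,1)$ and each $t\in(0,t_0)$, the function $|T_\rho e^{itg}|$ is constant.

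*Proof.* Under (a), take $t_1,t_2\in(0,t_0)$ with irrational ratio. Almost everywhere, $g(u)=a_ju+b_j+2\pi m_j(u)/t_j$ for $j=1,2$, with $m_j$ integer valued. Thus $(a_1-a_2)u$ takes countably many values off a null set, and so $a_1=a_2$. Then $m_1/t_1-m_2/t_2$ is almost everywhere constant, which leaves only one possible pair $(m_1,m_2)$.

Under (b), the Gaussian integral defining $H=T_\rho e^{itg}$ extends to an entire function with

$$|H(z)|\le\exp\left\{\frac{\rho^2(\operatorname{Im}z)^2}{2(1-\rho^2)}\right\}.$$

The constant value $c$ of $|H|$ on the real line is positive, because $T_\rho$ is injective. The identity $H(z)\overline{H(\bar z)}=c^2$ extends to all complex $z$, so $H$ has no zeros. By Hadamard's theorem, a zero-free entire function of order at most 2 is the exponential of a polynomial of degree at most 2. Constant modulus on the real line then gives $H(z)=C\exp\{i(\alpha z^2+\omega z)\}$ with $\alpha$ and $\omega$ real.

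Since $H$ is bounded on the line $\operatorname{Im}z=1$, we have $\alpha=0$. Finally, $T_\rho$ maps $e^{i\omega u/\rho}$ to a non-zero multiple of $e^{i\omega w}$, so injectivity gives (a). ∎

*Proposition 1.* Let $r>0$ and suppose that $g$ is not almost everywhere affine. If $P_{\tilde\theta}=P_\theta$, then $\tilde r=r$ and, for some constant $c$, $\tilde g=g+c$ almost everywhere and $\tilde F$ is the law of $\epsilon-c$. Conversely, if $g$ is affine then $P_\theta=P_{\tilde\theta}$ for some $\tilde\theta$ with $\tilde r=1$.

*Proof.* Label the two parameters 1 and 2 so that $r_1\le r_2$, and put $\rho=r_1/r_2$. We have $E(e^{ity}\mid W)=\psi(t)T_re^{itg}(W)$. Injectivity of $T_{r_2}$ therefore gives, for every $t$,

$$\psi_1(t)\,T_\rho e^{itg_1}=\psi_2(t)\,e^{itg_2}\quad\text{almost everywhere}. \tag{3}$$

Neither characteristic function vanishes near $t=0$.

Suppose that $0<\rho<1$. Lemma 1(b) shows that $g_1$ is affine, and then equation (3) and lemma 1(a) show that $g_2$ is affine. This is a contradiction. If $\rho=0$, then $\theta$ has label 2 and lemma 1(a) again makes $g$ affine.

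Hence $\rho=1$, and $e^{it(\tilde g-g)}$ is constant for small $t$. By lemma 1(a), $\tilde g-g$ is affine, and its slope must be 0. Equation (3) now determines $\tilde\psi$.

For the converse, if $g(u)=a+ku$ then $y=a+krW+(kv^{1/2}Z+\epsilon)$, and the last term is independent of $W$. ∎

No moments or smoothness are needed, so the logarithmic link simulated by Naik and Tsai (2000) is covered.

### 2.4. Estimation

To obtain rates we restrict the parameter space.

*Assumption 1.* For a known integer $s\ge2$ and a known $L\ge1$, we have $|g(0)|\le L$ and $|g^{(j)}|\le L$ for $1\le j\le s$, the last derivative being a weak one. Also $E\epsilon=0$ and $E\epsilon^4\le L^4$.

Let $\mathcal G$ be this class of links and $\Theta$ the resulting set of parameters, with $r\in[0,1]$. Write $\sigma^2=E\epsilon^2$, and let $\nu(g)$ be the $L^2(\phi)$ distance from $g$ to the affine functions.

*Condition 1.* For some $\eta>0$ and $r_0>0$, we have $\nu(g)\ge\eta$ and $r\ge r_0$.

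Our procedures do not use $\eta$ or $r_0$. Let $\chi(y)=(y,\,y^2,\,(e^{ity})_{0\le t\le1})$, an element of the Hilbert space $\mathbb C^2\times L^2[0,1]$. For two laws of $(W,y)$ define

$$D(P,Q)^2=\int\big\|E_P\{\chi(y)e^{iaW}\}-E_Q\{\chi(y)e^{iaW}\}\big\|^2(1+|a|)^{-7/2}\,da .$$

Given $n\ge2$ observations independent of $b$, standardize the scores $b'x_i$ by their sample mean and standard deviation (with divisor $n$) to obtain $\hat W_i$. Let $\hat P$ be the empirical law of $(\hat W_i,y_i)$.

Choose $\hat\theta\in\Theta$ to minimize $D(\hat P,P_{\hat\theta})$ to within $1/n$. A measurable choice can be made from a countable $D$-dense subset. Write $\hat v$, $\hat\sigma^2$ and $\hat g$ for the associated estimates. For $\alpha\in(0,1)$, let $I_\alpha$ be the smallest closed interval containing

$$\{1-\tilde r^2:\ \tilde\theta\in\Theta,\ D(\hat P,P_{\tilde\theta})\le 50L^2\alpha^{-1}n^{-1/2}\}.$$

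*Proposition 2.* Let assumption 1 hold in model (1), with $p$ and $\Sigma$ arbitrary. Then $\Pr(v\in I_\alpha)\ge1-\alpha$. If condition 1 also holds, then

$$E\left\{|\hat v-v|+|\hat\sigma^2-\sigma^2|+\int(\hat g-g)^2\phi^2\right\}\le C\left\{n^{-1/2}+\left(\frac{v}{\log n}\right)^s\right\}, \tag{4}$$

and with probability at least $1-\alpha$ the length of $I_\alpha$ is at most $C_\alpha\{n^{-1/2}+(v/\log n)^s\}$. The constants depend only on $s$, $L$, $\eta$, $r_0$ and, for $C_\alpha$, on $\alpha$.

*Proof.* *Step 1: sampling error.* Assumption 1 gives $E\|\chi(y)\|^2\le144L^4$. Let $P_n$ be the empirical law of $(W_i,y_i)$. Since $\int(1+|a|)^{-7/2}da=4/5$, we have $ED(P_n,P_\theta)\le11L^2n^{-1/2}$.

If $\bar W$ and $s_W$ are the sample mean and standard deviation of the $W_i$, then

$$n^{-1}\sum(\hat W_i-W_i)^2=\bar W^2+(s_W-1)^2,$$

which has expectation at most $3/n$. Use $|e^{ia\hat W_i}-e^{iaW_i}|\le|a||\hat W_i-W_i|$, the Cauchy–Schwarz inequality and $\int a^2(1+|a|)^{-7/2}da=32/15$. These give $ED(\hat P,P_n)\le31L^2n^{-1/2}$. Therefore

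$$ED(\hat P,P_\theta)\le50L^2n^{-1/2}, \tag{5}$$

and Markov's inequality proves the coverage statement.

*Step 2: a separation inequality.* For $g\in\mathcal G$ and $\rho\in(0,1]$, put $\bar g=T_\rho g$ and

$$A_t(a)=\int e^{iau}\,(T_\rho e^{itg})(u)\,\phi(u)^2du,\qquad B_t(a)=\int e^{iau+it\bar g(u)}\phi(u)^2du,$$

$$\Psi(g,\rho)^2=\int_0^{1/L}\!\!\int_0^1|A_t(a)B_t(0)-A_t(0)B_t(a)|^2\,da\,dt .$$

We claim that for any $\eta',\rho_0>0$ there is $c>0$ such that

$$\Psi(g,\rho)\ge c(1-\rho^2)\quad\text{whenever } g\in\mathcal G,\ \nu(g)\ge\eta',\ \rho\ge\rho_0. \tag{6}$$

Otherwise there are $g_m$ and $\rho_m<1$ satisfying these restrictions with $\Psi(g_m,\rho_m)/(1-\rho_m^2)\to0$. By the Arzelà–Ascoli theorem we may suppose that $g_m\to g$ and $g_m'\to g'$ locally uniformly, and that $\rho_m\to\rho$. Dominated convergence gives $\nu(g)\ge\eta'$.

If $\rho<1$, then $\Psi(g,\rho)=0$. For small $t$ we have $B_t(0)\ne0$, so $A_t(a)=c_tB_t(a)$ for $a\in[0,1]$ and some constant $c_t$. Both sides are entire in $a$. Uniqueness of Fourier transforms gives $T_\rho e^{itg}=c_te^{it\bar g}$, and lemma 1(b) makes $g$ affine, a contradiction.

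If $\rho=1$, put $\tau_m=1-\rho_m^2$ and $V_m(u)=\operatorname{var}\{g_m(\rho_mu+\tau_m^{1/2}Z)\}$. The bounds on $g_m'$ and $g_m''$ show that $V_m/\tau_m\le L^2$ and $V_m(u)/\tau_m\to g'(u)^2$. Also, uniformly in $u$ and $t\le1$,

$$T_{\rho_m}e^{itg_m}=e^{it\bar g_m}\{1-t^2V_m/2+O(\tau_m^{3/2})\}.$$

Along the sequence, therefore, $\{A_t(a)-B_t(a)\}/\tau_m$ converges boundedly to $-t^2G_t(a)/2$, where

$$G_t(a)=\int e^{iau+itg(u)}g'(u)^2\phi(u)^2du.$$

It follows that $G_t(a)B_t(0)=G_t(0)B_t(a)$ in the limit, for $t>0$. Fourier uniqueness now shows that $g'^2$ is constant. Since $g'$ is continuous, $g$ is affine, which is again a contradiction. This proves inequality (6).

*Step 3: deconvolution bounds.* Let $\theta$ satisfy condition 1, and let $\tilde\theta\in\Theta$ satisfy $D(P_\theta,P_{\tilde\theta})\le\delta$, where $0<\delta\le e^{-1}$. Put

$$\ell=\log(1/\delta),\qquad M=\delta+(v/\ell)^s.$$

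Label the two parameters so that $r_1\le r_2$, and put $\rho=r_1/r_2$ and $\kappa=v_2/r_2^2$. Then $r_2\ge r_0$ and $\kappa\le v/r_0^2$. Define

$$f_j(u)=E\chi\{g_j(u)+\epsilon_j\}=\big(g_j,\ g_j^2+\sigma_j^2,\ (\psi_j(t)e^{itg_j})_t\big),\qquad h=(T_\rho f_1-f_2)\phi .$$

Write $\hat h(a)=\int h(u)e^{iau}du$ and $\|h\|_m^2=\int\|\hat h(a)\|^2(1+|a|)^{2m}da$.

The derivatives of $f_j$ up to order $s$ are bounded by $C(1+u^2)$, and $T_\rho$ preserves such bounds. Hence $\|h\|_s\le C$. The difference of the two values of $E\{\chi(y)e^{iaW}\}$ is $e^{-a^2v_2/2}\hat h(r_2a)$, so

$$\int\|\hat h(a)\|^2e^{-\kappa a^2}(1+|a|)^{-7/2}da\le C\delta^2. \tag{7}$$

We deduce that

$$\|h\|_0^2\le CM,\qquad\|h\|_{-s}\le CM. \tag{8}$$

As is usual in deconvolution (Fan and Truong, 1993), we split the frequencies. The cut-off $\Omega$ is given by $\Omega^2=\min\{\delta^{-1/s},\ell/(8s\kappa)\}$. Then $\Omega^{-2s}\le CM$ and $e^{\kappa\Omega^2}\le\delta^{-1/(8s)}$.

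The frequencies $|a|>\Omega$ contribute at most $C\Omega^{-2s}$ to $\|h\|_0^2$ and at most $C\Omega^{-4s}$ to $\|h\|_{-s}^2$. By inequality (7), the other frequencies contribute at most $C\delta^{2-15/(8s)}\le C\delta$ to $\|h\|_0^2$. Since $s\ge2$, their contribution to $\|h\|_{-s}^2$ is at most

$$C\delta^2\sup_{|a|\le\Omega}(1+|a|)^{-1/2}e^{\kappa a^2}\le C\delta^2\{1+\kappa^{1/4}\delta^{-1/(8s)}\},$$

as is seen by treating $\kappa a^2\le1$ and $\kappa a^2>1$ separately. If $\kappa\le\delta^{1/(2s)}$, this is at most $C\delta^2$. Otherwise its square root is at most

$$C\delta^{1-1/(16s)}\le C\delta^{1/2}\ell^{-s}\le C(\kappa/\ell)^s.$$

This proves inequalities (8).

*Step 4: stability.* Put $\bar g=T_\rho g_1$ and $d=g_2-\bar g$. The first component of $h$ is $-d\phi$.

We first check that inequality (6) applies to $(g_1,\rho)$. If $\theta$ has label 1, then $\nu(g_1)\ge\eta$ and $\rho\ge r_0$. Suppose that it has label 2. Since $|d(u)|\le C(1+|u|)$, Hölder's inequality gives

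$$\int d^2\phi\le\Big(\int d^2\phi^2\Big)^{1/4}\Big(\int d^2\phi^{2/3}\Big)^{3/4}\le CM^{1/4}.$$

As $M\le\delta+\ell^{-s}$, there is $\delta_0\in(0,e^{-1}]$ such that $\nu(\bar g)\ge\eta/2$ whenever $\delta\le\delta_0$. But $\nu(\bar g)\le\rho^2\nu(g_1)$ and $\nu(g_1)\le L$. Hence $\nu(g_1)\ge\eta/2$ and $\rho^2\ge\eta/(2L)$. From now on we take $\delta\le\delta_0$.

For $a\in[0,1]$ let $w_a(u)=e^{iau}\phi(u)$. Both $\|w_a\|_s$ and $\|w_ae^{it\bar g}\|_s$ are bounded. We have $|e^{itg_2}-e^{it\bar g}-itde^{it\bar g}|\le d^2/2$ for $t\le1$, so inequalities (8) give

$$\left|\int w_a(e^{itg_2}-e^{it\bar g})\phi\right|\le C\|d\phi\|_{-s}+C\|d\phi\|_0^2\le CM .$$

Now integrate the third component of $h$ against $w_a$. With $A_t$ and $B_t$ formed from $(g_1,\rho)$, we find that

$$J_t(a)=\psi_1(t)A_t(a)-\psi_2(t)B_t(a)$$

has $L^2(dt)$ norm at most $CM$, uniformly in $a\in[0,1]$. Moreover,

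$$\psi_1(t)\{A_t(a)B_t(0)-A_t(0)B_t(a)\}=J_t(a)B_t(0)-J_t(0)B_t(a).$$

Here $|B_t|\le1$, and $|\psi_1(t)|\ge1/2$ for $t\le1/L$. Thus $\Psi(g_1,\rho)\le CM$, and inequality (6) yields

$$v_1-v_2\le1-\rho^2\le CM.$$

The second component of $h$ is

$$\{V-(\bar g+g_2)d+\sigma_1^2-\sigma_2^2\}\phi,\qquad\text{where } 0\le V=T_\rho g_1^2-\bar g^2\le L^2(1-\rho^2).$$

Integrating it against $\phi$ and using $\|(\bar g+g_2)\phi\|_s\le C$ gives $|\sigma_1^2-\sigma_2^2|\le CM$. Lastly, $|g_1(u)-\bar g(u)|\le C(1-\rho^2)^{1/2}(1+|u|)$. Altogether,

$$|\tilde v-v|+|\tilde\sigma^2-\sigma^2|+\int(\tilde g-g)^2\phi^2\le C\left[\delta+\left\{\frac{v}{\log(1/\delta)}\right\}^s\right]\qquad(\delta\le\delta_0). \tag{9}$$

*Step 5: conclusion.* Put $X=2D(\hat P,P_\theta)+1/n$, so that $D(P_{\hat\theta},P_\theta)\le X$. Let $\delta_n\in(0,1)$ satisfy $EX\le C\delta_n$. The left-hand side of inequality (9) is always bounded by a constant. Hence, for $\tilde\theta=\hat\theta$, it is at most

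$$C\left[X+\left\{\frac{v}{\log(1/\delta_n)}\right\}^s+v^s\mathbf 1(X>\delta_n^{1/2})\right].$$

The indicator has expectation at most $C\delta_n^{1/2}\le C\{\log(1/\delta_n)\}^{-s}$. By inequality (5) we may take $\delta_n=n^{-1/2}$, which proves inequality (4).

With probability at least $1-\alpha$, every $\tilde\theta$ used to form $I_\alpha$ satisfies $D(P_{\tilde\theta},P_\theta)\le100L^2\alpha^{-1}n^{-1/2}$. Inequality (9) then bounds the length for large $n$, and small $n$ are absorbed in $C_\alpha$. ∎

The interval is honest: it has the stated coverage throughout $\Theta$, affine links included. Under condition 1 its upper end point is at most $\{1+o(1)\}v+O(n^{-1/2})$ with probability at least $1-\alpha$. An accurate fit can thus be certified without knowledge of the link, the noise level or the covariance.

## 3. Three designs

The first design shows how far proposition 2 can be improved by using all the predictors. The second applies it to PLS under collinearity, and the third relaxes normality.

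### 3.1. Predictor variables independent

Consider all models (1) in which $p$ is arbitrary, $\Sigma=I_p$, $b=(1,0,\ldots,0)'$, the errors are normal, assumption 1 holds, $\nu(g)\ge\eta$ and $v\le v_0$. Let $R_n(v_0)$ be the minimax mean absolute error over these models, among all functions of $(x_i,y_i)_{i\le n}$. The target may be either $v$ or $\sigma^2$, and the following bounds hold for both.

*Proposition 3.* There is $L_0=L_0(s)$ such that the following statements hold for $L\ge L_0$, $\eta\le1/5$ and $n^{-1/2}\le v_0\le1/2$.

(a) For large $n$, $R_n(v_0)\ge c\{n^{-1/2}+v_0^s(\log n)^{-3s-4}\}$.

(b) For each $\gamma>0$ and large $n$, if $v_0\le n^{-\gamma}$ then $R_n(v_0)\ge c_\gamma\{n^{-1/2}+(v_0/\log n)^s\}$.

(c) If the requirement $\nu(g)\ge\eta$ is replaced by $\nu(g)=0$, then $R_n(v_0)\ge v_0/2$.

The proof combines moment matching (Lepski *et al.*, 1999) with the device of hiding variance in an oscillating mean (Wang *et al.*, 2008).

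*Proof.* *Step 1: reduction to the plot.* Given $\theta$, take $\beta=(r,v^{1/2}\zeta')'$ with $\zeta$ uniform on the unit sphere of $\mathbb R^{p-1}$. Let $X_2$ be the $n\times(p-1)$ matrix of the last $p-1$ predictors. Given $X_2$, the vector $X_2\zeta$ is distributed as $(X_2X_2')^{1/2}(\zeta_1,\ldots,\zeta_n)'$.

Let $p\to\infty$ with $n$ fixed. Then $X_2X_2'/p\to I_n$ in probability, and $p^{1/2}(\zeta_1,\ldots,\zeta_n)'$ converges in total variation to $N(0,I_n)$. So the mixture law of the data is within $o(1)$, in total variation, of the law under which $(W_i,y_i)_{i\le n}$ follows $P_\theta^n$ and $X_2$ is independent of it.

Suppose that two admissible parameters have targets differing by $\Delta$, and that their laws $P_\theta^n$ are at total variation distance $\pi_0$. The usual two-point bound now gives $R_n(v_0)\ge\Delta(1-\pi_0)/2$.

*Step 2: affine links and the parametric term.* Let $\tau^2=v_0/(1-v_0)$. The models $y=W+\tau Z+N(0,1)$ and $y=W+N(0,1+\tau^2)$ give the same law of $(W,y)$. Their losses differ by $v_0$ and their error variances by $\tau^2\ge v_0$. This proves (c).

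For the term $n^{-1/2}$, consider $y=\sin(W+\tau Z)+N(0,\sigma^2)$. The Fisher information for $\sigma^2$ is bounded near $\sigma=1$. At $\sigma=1$, put $H(z)=\phi(y-\sin z)$. The conditional density of $y$ is $EH(W+\tau Z)$, with expectation over $Z$, and its derivative with respect to $\tau^2$ is $EH''(W+\tau Z)/2$. Since $|H''|\le C(1+y^2)H$, the information for $\tau^2$ is also bounded.

Starting from $(\tau^2,\sigma^2)=(0,1)$, a change of $cn^{-1/2}$ in either parameter therefore keeps $\pi_0\le1/2$. These links are admissible, because for $a\ge1$

$$\nu\{\sin(a\,\cdot)\}^2=e^{-a^2}\{\sinh(a^2)-a^2\}>1/16. \tag{10}$$

*Step 3: an oscillation that imitates normal noise.* Let $\vartheta$ be uniform on $[0,2\pi]$, let $N\ge1$ and put $\lambda=N^{-s-4}/4$ and $\xi_0=\cos$. We construct a $2\pi$-periodic function $\xi_1$ with $|\xi_1|\le1$ and with its first $s$ derivatives bounded by a constant depending only on $s$. It will have the property that

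$$X_0=\xi_0(\vartheta)+\lambda^{1/2}Z\quad\text{and}\quad X_1=\xi_1(\vartheta)$$

have the same first $N$ moments.

Let $Q_j$ be the Chebyshev polynomial of degree $j$, and put $c_j=EQ_j(X_0)$ for $1\le j\le N$. Markov's inequality for polynomials gives $|Q_j^{(m)}|\le j^{2m}$ on $[-1,1]$. Since $EQ_j(\cos\vartheta)=0$, Taylor expansion gives $|c_j|\le e^{\lambda j^4/2}-1\le\lambda N^4$. Put

$$K(z)=z+2\sum_{j=1}^Nc_j\frac{\sin jz}{j}.$$

Then $K'-1$ and its first $s-1$ derivatives are bounded by $2\lambda N^{s+4}=1/2$. So $\xi_1=\cos\circ K^{-1}$ is periodic and has the stated smoothness. The variable $K^{-1}(\vartheta)$ has density $K'/(2\pi)$ on $[0,2\pi]$. Hence $EQ_j(X_1)=c_j$ for $j\le N$, as required.

*Step 4: two pairs of models.* Put

$$\tau^2=\frac{v_0}{2},\qquad\omega=\max\left\{6\log n,\ \left(\frac{48\log n}{v_0}\right)^{1/2}\right\},\qquad B=\omega^{-s},\qquad N=\left\lceil\frac{3\log n}{\log\omega}\right\rceil .$$

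For $j=0,1$, let $S_j=W+\tau_jZ$, and let $Z'$ be a further independent standard normal variable.

- For the target $v$, take $y=\sin\{S_j+B\xi_j(\omega S_j)\}+Z'$, with $\tau_0^2=\tau^2+\lambda B^2$ and $\tau_1=\tau$.
- For the target $\sigma^2$, take $y=\sin S_j+B\xi_j(\omega S_j)+\sigma_jZ'$, with $\tau_0=\tau_1=\tau$, $\sigma_0^2=1+\lambda B^2$ and $\sigma_1=1$.

In each model $U=S_j/(1+\tau_j^2)^{1/2}$ and $v=\tau_j^2/(1+\tau_j^2)\le v_0$. The choice of $B$ bounds the first $s$ derivatives of the links by a constant depending only on $s$. By inequality (10), $\nu(g)\ge1/4-B\ge1/5$. In both pairs the targets differ by at least $\lambda B^2/4$.

Expand $e^{it\sin z}=\sum_m\mathcal J_m(t)e^{imz}$. Shifting the contour for the coefficient by $\pm i$ gives $|\mathcal J_m(t)|\le e^{2|t|-|m|}$. In both pairs,

$$E_j(e^{ity}\mid W=w)=e^{-t^2/2}\sum_m\mathcal J_m(t)\,\Gamma_j,\qquad\Gamma_j=e^{-t^2(\sigma_j^2-1)/2}E\{e^{imS_j+iaB\xi_j(\omega S_j)}\mid W=w\}.$$

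Here $a=m$ and $\sigma_j=1$ for the first pair, and $a=t$ for the second.

Suppose that $|m|,|t|\le\omega/2$, and expand the periodic function $e^{iaB\xi_j}$ in its Fourier series. Its coefficients have modulus at most 1. The harmonic $l\ne0$ therefore contributes at most $e^{-(m+l\omega)^2\tau^2/2}\le n^{-3l^2}$ to $\Gamma_j$. Keeping the harmonic $l=0$, we obtain

$$\Gamma_j=e^{imw-m^2\tau^2/2}\,Ee^{iaBX_j}+O(n^{-3}).$$

Now $|a|B\le1/(2\omega)$ and $E|X_j|^{N+1}\le2^{N+1}$. The matching of moments gives

$$|Ee^{iaBX_0}-Ee^{iaBX_1}|\le2\omega^{-N-1}\le2n^{-3}.$$

Thus $|\Gamma_0-\Gamma_1|\le Cn^{-3}$ in this range. For all other $(m,t)$ we use $|\Gamma_j|\le1$ and $\omega/2\ge3\log n$.

Fourier inversion in $t$ now shows that the two conditional densities of $y$ differ by at most $Cn^{-3}$, uniformly in $y$ and $w$. Under either model $\Pr(|y|>\log n)\le Cn^{-3}$. Consequently $\pi_0\le Cn^{-2}\log n$, and

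$$R_n(v_0)\ge cN^{-s-4}\omega^{-2s}.$$

In general $N\le C\log n$ and $\omega^2\le C(\log n)^2/v_0$, which together with step 2 gives (a). If $v_0\le n^{-\gamma}$, then for large $n$ we have $\omega^2=48\log n/v_0$ and $N\le6/\gamma+1$, which gives (b). ∎

Propositions 2 and 3 locate the boundary for root-$n$ estimation. Uniformly in the dimension, and for $v_0\ge n^{-1/2}$, both $v$ and $\sigma^2$ can be estimated at the rate $n^{-1/2}$ if and only if

$$v_0=O(n^{-1/(2s)}\log n).$$

Under a linear link this would require $v_0=O(n^{-1/2})$.

### 3.2. Predictor variables highly collinear

We now let PLS supply the direction. Scale the predictors so that the largest eigenvalue of $\Sigma$ is 1, which does not affect our estimates. Suppose that, for some $c_0>0$,

$$\operatorname{tr}(\Sigma^2)\le n,\qquad\|\Sigma\beta\|\ge c_0,\qquad|k|\ge c_0 . \tag{11}$$

These conditions require only some of the signal to lie in the leading components. The rest may lie in arbitrarily many directions of negligible variance, so PLS need not be consistent.

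*Proposition 4.* Let $2n$ observations follow model (1), with assumption 1 and conditions (11), and with $p$ arbitrary.

(a) Compute the one-factor PLS direction from $n$ observations and $\hat\theta$ from the other $n$. If $\nu(g)\ge\eta$, then the left-hand side of inequality (4) is at most $C(\log n)^{-s}$, where $C$ depends only on $s$, $L$, $\eta$ and $c_0$.

(b) Let $L\ge L_0$, $\eta\le1/5$ and $c_0\le1/2$, and let $n$ be large. The minimax mean absolute error for $\sigma^2$ is at least $c(\log n)^{-3s-4}$ over links with $\nu(g)\ge\eta$. It is at least $1/4$ over affine links.

*Proof.* For (a), we may take $b=s_{xy}$. Write $x-\mu=U\Sigma\beta+x^\perp$, where $x^\perp$ is independent of $(U,y)$ and has covariance $\Gamma=\Sigma-\Sigma\beta\beta'\Sigma$. Then

$$b=s_{Uy}\Sigma\beta+\{s_{yy}/(n-1)\}^{1/2}z,\qquad z\sim N(0,\Gamma),$$

where $s_{Uy}$ and $s_{yy}$ are sample covariances.

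Since $\Gamma\preceq\Sigma\preceq I$ and $\beta'\Sigma^3\beta\le1$, we have

$$\operatorname{var}(z'\Sigma\beta)\le1,\qquad E(z'\Sigma z)\le n,\qquad\operatorname{var}(z'\Sigma z)\le2n.$$

The variances of $s_{Uy}$ and $s_{yy}$ are $O(1/n)$, and $Es_{Uy}=k$. By Chebyshev's inequality, with probability $1-O(1/n)$ we have $|b'\Sigma\beta|\ge c_0^3/4$ and $b'\Sigma b\le C$. On this event $r$ is bounded below, and proposition 2 applies. Off this event the errors are bounded.

For (b), take the models in proposition 3 with $v_0=1/2$ and sample size $2n$. Multiply the last $p-1$ predictors by $p^{-1/4}$ and rescale $\beta$ accordingly. This leaves the information in the data unchanged. It gives $\operatorname{tr}(\Sigma^2)\le2$ and $\|\Sigma\beta\|\ge r\ge1/2$.

The affine links have $k\ge1$. The links in step 4 have $k\ge ae^{-a^2/2}-B\ge1/2$, where $a^2=1+\tau_j^2\in[1,3/2]$. Hence conditions (11) hold. ∎

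Over this one class of designs, the explained variance $\operatorname{var}(y)-\sigma^2$ is therefore uniformly consistently estimable for the non-linear links and not for the linear ones.

### 3.3. Predictor variables not normal

Only two projections of $x$ enter the construction of $\hat\theta$ and its analysis. Low dimensional projections are often close to normal when $x$ itself is not (Diaconis and Freedman, 1984).

*Proposition 5.* Drop the normality of $x$, but retain the rest of model (1), assumption 1 and condition 1. Suppose that $EW^4,EU^4\le L^4$. Suppose also that $(W,U)$ can be coupled with a standard bivariate normal pair $(W^\circ,U^\circ)$ of correlation $r$ so that

$$E(W-W^\circ)^2+E(U-U^\circ)^2\le\varrho^2.$$

If $\delta_n=n^{-1/2}+\varrho<1$, then the left-hand side of inequality (4) is at most $C[\delta_n+\{v/\log(1/\delta_n)\}^s]$.

*Proof.* Let $P$ be the actual law of $(W,y)$, and set $\hat W_i=0$ if all the scores coincide. Step 1 in the proof of proposition 2 needs only fourth moments, so $ED(\hat P,P)\le Cn^{-1/2}$.

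Put $y^\circ=g(U^\circ)+\epsilon$, with $\epsilon$ independent of the coupled variables. We have

$$\|\chi(y)-\chi(y^\circ)\|\le L(2+|y|+|y^\circ|)\,|U-U^\circ|.$$

By the Cauchy–Schwarz inequality, the expectations of $\chi(y)e^{iaW}$ and $\chi(y^\circ)e^{iaW^\circ}$ differ in norm by at most $C(1+|a|)\varrho$. Thus $D(P,P_\theta)\le C\varrho$, and step 5 of that proof applies with the present $\delta_n$. ∎

## 4. Conclusions

Naik and Tsai (2000) showed that PLS tolerates a non-linear link. We have shown that such a link also makes the loss of PLS and the noise level estimable, in any dimension and under any collinearity, provided that the fitted index retains some correlation with the true one. For smooth links the contribution of the missed signal to the estimation error falls from order $v$ to order $(v/\log n)^s$.

Independence of the errors and the predictors is essential: if the error law could depend on the index, every plot could be explained with $v=0$. Three matters remain open.

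1. Our upper and lower bounds differ by a power of $\log n$ when $v$ is not polynomially small.
2. The constant in inequality (6) comes from compactness, so its dependence on $\eta$ is not explicit.
3. Although $\hat\theta$ uses only a two-dimensional plot, it solves a non-convex problem for which we have not given a fast algorithm.
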